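# Optimal Rates for Private Nonconvex Optimization over Divergence Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) guards against distribution shift by minimizing the worst expected loss over a divergence ball. The worst case can put great weight on a few records, whose influence Differential Privacy (DP) must hide. Existing guarantees for nonconvex DP-DRO replace the ball by a fixed penalty and attain the rate $\widetilde O((\sqrt d/N)^{2/3})$, where $d$ is the dimension, $n$ is the data size and $N=n\varepsilon$.

We determine the minimax rate for the ball itself. Let $\omega(t)$ be the largest mass that the ball can place on a $t$-fraction of the data. For every divergence satisfying a mild regularity condition, the optimal stationarity error under $\varepsilon$-DP is
$$\widetilde\Theta\Big(\sqrt{\omega(1/N)}+\omega(d/N)\Big).$$
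For the $\chi^2$ ball this is $N^{-1/4}+\sqrt{d/N}$, and the dimension-free rate $N^{-1/4}$ remains optimal under $(\varepsilon,\delta)$-DP whenever $d\le\sqrt N$. For the KL ball under $(\varepsilon,\delta)$-DP, the optimal error is, up to constants,
$$\frac1{\sqrt{\log N}}+\frac1{\log(eN/\sqrt d)},$$
and $O(\log^2N)$ gradient steps attain it. The lower bounds hold for all private algorithms.

## 1 Introduction

A model trained by Empirical Risk Minimization (ERM) may fail when the test population weights its members differently from the training set. DRO addresses this by optimizing against every reweighting within divergence $\rho$ of the empirical distribution [1, 2]. The radius specifies which shifts the model must withstand.

Training data are often sensitive, and DP [3] is the standard way to protect them. For smooth nonconvex ERM, private variance reduction finds a point with gradient norm $\widetilde O((\sqrt d/N)^{2/3})$ [4]. Xu et al. [5] recently extended this rate to DRO with a $\psi$-divergence.

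Their theorems, however, fix a penalty coefficient $\lambda_0$ in place of the radius. For KL they formulate the problem with a radius and a variable multiplier, and then hold the multiplier fixed in the analysis. The resulting constants grow at least as fast as $e^{U/\lambda_0}$, where $U$ bounds the loss. This leaves open how well the robust problem itself can be solved privately.

We show that the ball behaves very differently from the penalty. A ball has a single divergence budget, shared by all records. A group of $1/\varepsilon$ high-loss records, too small for a private algorithm to detect reliably, can consume nearly all of it. This changes the weights of *all other* records and moves every stationary point. On the other hand, the information needed to correct for this effect is one-dimensional: it is the distribution of the loss values. Our algorithms estimate it separately, so the dimension enters only through a second, milder term.

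Our contributions are the following.

1. **An optimal algorithm for general divergences.** DP Ekeland is $\varepsilon$-DP and has error $\widetilde O(\sqrt{\omega(1/N)}+\omega(d/N))$ on every $\psi$-divergence ball (Theorem 1). Its running time is exponential in $d$.
2. **An efficient algorithm that is optimal for KL.** DP Rank-GD is a single-loop gradient method for every $\psi$ (Theorem 2). For KL it is minimax optimal under $(\varepsilon,\delta)$-DP up to constants.
3. **Matching lower bounds.** These hold under the loss assumptions of [5] (Theorem 3). In particular, no private algorithm has a polynomial rate on the KL ball, even for $d=1$. We also show that exponential dependence on $U/\lambda_0$ is unavoidable for the KL penalty (Proposition 1).

**Table 1.** Minimax rates for $d\le N$ and $\delta\le1/(100n)$, with the loss bounds and $\rho$ fixed. Here $q_*=q/(q-1)$.

| Ball | Order of $\omega(t)$ | Minimax rate | Privacy model |
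|---|---|---|---|
| $\chi^2$ | $\sqrt t$ | $\widetilde\Theta(N^{-1/4}+\sqrt{d/N})$ | $\varepsilon$-DP; also $(\varepsilon,\delta)$-DP if $d\le\sqrt N$ |
| Cressie–Read, order $q>1$ | $t^{1/q_*}$ | $\widetilde\Theta(N^{-1/(2q_*)}+(d/N)^{1/q_*})$ | $\varepsilon$-DP; also $(\varepsilon,\delta)$-DP if $d\le\sqrt N$ |
| KL | $1/\log(e/t)$ | $\Theta(1/\sqrt{\log N})$; see Corollary 2 for larger $d$ | $(\varepsilon,\delta)$-DP, $N\ge\sqrt d\log(1/\delta)$ |

## 2 Related Works

**DRO.** Levy et al. [2] give scalable methods for convex losses. For nonconvex losses, Qi et al. [6] treat the KL constraint and Zhang et al. [7] treat Cressie–Read constraints, both without privacy. Duchi and Namkoong [1] and Li [8] study how many samples are needed to estimate the robust *value*. Their lower bounds use rare high-loss events, and Li's upper bound truncates likelihood ratios. We use both ideas. In our square-root lower bound, however, the rare records have zero gradient and act only through the weights of the others.

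**DP Nonconvex and Minimax Optimization.** Arora et al. [4] prove the $2/3$ rate for ERM and a lower bound of order $\sqrt d/N$. Lowy, Ullman and Wright [9] improve the upper bound for $d<N$ by warm-starting with the exponential mechanism. Bassily, Guzmán and Menart [10] handle averages of weakly convex losses, and Zhang et al. [11] handle nonconvex–strongly-concave problems. These analyses rely on each record having influence $O(1/n)$, which fails for divergence balls.

**DP-DRO.** The closest work is [5], discussed above. Zhou and Bassily [12] study convex worst-group risk. Mansouri [13] studies private CVaR learning for finite classes and convex losses, and obtains lower bounds by embedding a hard instance in the tail records. Our dimension-dependent lower bound uses such an embedding. We know of no earlier minimax rate for private stationarity over KL or Cressie–Read balls.

## 3 Preliminaries

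Throughout, $0<\varepsilon\le1$ and $N=n\varepsilon\ge4$. We write $b=\lceil\log_2N\rceil$. A tilde hides polylogarithmic factors.

### 3.1 Differential Privacy

**Definition 1** ([3]). Two datasets of size $n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use the Laplace mechanism, basic composition [3], and three further facts.

- **Group privacy** [3]. If $S,S'$ differ in $m$ records, then $\mathbb P(\mathcal A(S')\in E)\ge e^{-m\varepsilon}\mathbb P(\mathcal A(S)\in E)-m\delta$.
- **Exponential mechanism** [14]. Let a score $f$ on a finite set $\mathcal N$ have sensitivity at most $\Delta$. Sampling $y$ with probability proportional to $\exp(-\varepsilon_0f(y)/(2\Delta))$ is $\varepsilon_0$-DP. With probability at least $1-\beta$, it gives $f(y)\le\min f+(2\Delta/\varepsilon_0)\log(|\mathcal N|/\beta)$.
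- **Concentrated composition** [15]. Consider $2T$ adaptive steps, each either $\varepsilon_0$-DP or a Gaussian mechanism whose standard deviation is at least its $\ell_2$-sensitivity divided by $\varepsilon_0$. Together they are $(T\varepsilon_0^2+2\varepsilon_0\sqrt{T\log(1/\delta)},\delta)$-DP.

### 3.2 Distributionally Robust Optimization

Let $\psi:[0,\infty)\to[0,\infty]$ be closed and convex with $\psi(1)=0$, and let $\rho>0$. On the simplex $\Delta_n$, put
$$D_\psi(p)=\frac1n\sum_i\psi(np_i),\qquad\mathcal P=\{p\in\Delta_n:D_\psi(p)\le\rho\}.$$
For $S=(\xi_1,\dots,\xi_n)$, write $\ell_i(x)=\ell(x;\xi_i)$ and $\ell_S=(\ell_1,\dots,\ell_n)$. The objective is
$$F_S(x)=\max_{p\in\mathcal P}\langle p,\ell_S(x)\rangle,\qquad x\in\mathbb R^d.\tag{1}$$
A maximizer is called a *worst-case vector* at $x$. We write $p(I)=\sum_{i\in I}p_i$.

**Definition 2** (Profile). Set $\omega(t)=1$ for $t\ge1$. For $0<t<1$, set
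$$\omega(t)=\max\Big\{w\in[0,1]:\ t\,\psi\Big(\frac wt\Big)+(1-t)\,\psi\Big(\frac{1-w}{1-t}\Big)\le\rho\Big\}.\tag{2}$$

**Assumption 1** (Losses, as in [5]). Each $\ell(\cdot;\xi)$ is twice continuously differentiable on $\mathbb R^d$, with $0\le\ell\le U$, $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le L$.

Comparing the values at $x\pm\nabla\ell(x)/L$ shows that $\|\nabla\ell\|^2\le LU$. We therefore assume $G^2\le LU$ without loss of generality.

**Assumption 2** (Used only for lower bounds). The function $\psi$ is finite on $(0,\infty)$ and vanishes only at $1$. For some $K\ge1$, it satisfies $\psi(2u)\le K\psi(u)$ for all $u\ge2$.

This covers KL, where $\psi(u)=u\log u-u+1$. It also covers the Cressie–Read family $\psi(u)=\frac{u^q-qu+q-1}{q(q-1)}$ with $q>1$, in which $q=2$ gives $\chi^2$.

The objective (1) is weakly convex but can have kinks. We measure stationarity in the standard way, by the gradient norm of its Moreau envelope [16]:
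$$\hat x=\arg\min_y\{F_S(y)+L\|y-x\|^2\},\qquad\mathcal G_S(x)=2L\|x-\hat x\|.$$
Lemma 1 shows that $\mathcal G_S(x)\le2\,\mathrm{dist}(0,\partial F_S(x))$, so our lower bounds also apply to the gradient norm.

**Definition 3** (Minimax rate). Let $\mathfrak R_{\varepsilon,\delta}=\sup_\ell\inf_{\mathcal A}\sup_S\mathbb E\,\mathcal G_S(\mathcal A(S))$. Here $\ell$ ranges over losses satisfying Assumption 1 and $\mathcal A$ over $(\varepsilon,\delta)$-DP algorithms.

**Sorted form.** Let $v^\downarrow$ be the nonincreasing rearrangement of $v$, and let $Q_k(v)$ be the sum of its $k$ largest entries. Let $\mathcal P^\downarrow$ consist of the nonincreasing vectors in $\mathcal P$. For $p\in\mathcal P^\downarrow$, put $w_k(p)=p_k-p_{k+1}\ge0$, with $p_{n+1}=0$. Rearrangement and summation by parts give the finite form of Kusuoka's representation [17]:
$$F_S(x)=\max_{p\in\mathcal P^\downarrow}\langle p,\ell_S(x)^\downarrow\rangle=\max_{p\in\mathcal P^\downarrow}\sum_kw_k(p)\,Q_k(\ell_S(x)).\tag{3}$$

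Both of our algorithms call an $\varepsilon_0$-DP routine PrivSort (Appendix A), which returns a private approximation $\hat v$ of the sorted losses. Its accuracy is described by
$$m_0=\Big\lceil\frac{2b^2\log(4N^3)}{\varepsilon_0}\Big\rceil+\Big\lceil\frac1\varepsilon\Big\rceil,\qquad\omega_0=\omega(m_0/n).$$
Neither quantity depends on $d$.

## 4 DP Ekeland

A value error $\gamma$ certifies stationarity only at level $\sqrt{L\gamma}$. One round of private global minimization would therefore put the dimension under the square root. To avoid this, we split the objective into its value at an anchor $x$ and its increments from $x$. Given $\hat v=\mathrm{PrivSort}(\ell_S(x),\varepsilon_0)$ and a rank $m$, define
$$\widetilde F(y)=\max_{p\in\mathcal P^\downarrow}\Big\{\langle p,\hat v\rangle+\sum_{k\ge m}w_k(p)\big[Q_k(\ell_S(y))-Q_k(\ell_S(x))\big]\Big\}.\tag{4}$$
On a ball of radius $r$ around $x$, both the sensitivity of (4) and the bias from dropping the ranks below $m$ are proportional to $r$. All dimension-dependent errors thus shrink with the radius.

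We shrink the radius by adding cone penalties, following the variational principles of Ekeland [18] and Borwein and Preiss [19]. Related schemes for private convex problems are iterative localization [20] and the recursive regularization used in [4]. Set
$$\varepsilon_0=\frac\varepsilon{2b},\qquad m=\Big\lceil\frac{(d+2)\log(3N)}{\varepsilon_0}\Big\rceil,\qquad\omega_1=\omega(m/n),$$
$$a=32G\omega_1,\qquad J=\Big\lfloor\log_2\frac1{4\omega_0}\Big\rfloor,\qquad r_j=\frac{U2^{-j}}a.$$

**Algorithm 1: DP Ekeland**

1. If $J<1$ or $Ja>G$, return $0$. Otherwise set $x_0=0$.
2. For $j=0,\dots,J-1$:
   - Compute $\hat v=\mathrm{PrivSort}(\ell_S(x_j),\varepsilon_0)$, and form $\widetilde F_j$ by (4) with anchor $x_j$.
   - Take an $(r_j/N)$-net $\mathcal N_j\subset B(x_j,r_j)$ of that ball, with $|\mathcal N_j|\le(3N)^d$.
   - Draw $x_{j+1}\in\mathcal N_j$ by the exponential mechanism with budget $\varepsilon_0$, sensitivity $2Gr_j\omega_1/m$ and score $\widetilde F_j(y)+a\sum_{i\le j}\|y-x_i\|$.
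3. Return $x_J$.

**Theorem 1.** *Under Assumption 1, for every $\psi$ and $\rho$, DP Ekeland is $\varepsilon$-DP. For an absolute constant $C$, its output $x$ satisfies*
$$\mathbb E\,\mathcal G_S(x)\le C\sqrt{LU\,\omega\Big(\frac{\log^4N}N\Big)}+CG\,\omega\Big(\frac{d\log^2N}N\Big)\log\frac e{\omega(1/N)}.$$

All theorems are proved in Appendix C.

## 5 DP Rank-GD

The same separation gives a gradient method. It computes worst-case weights for the *private* sorted losses and caps the largest ones. It then assigns these weights to the records according to their true ranks. Because the list of weights is already public, the resulting gradient has small sensitivity.

Fix integers $T\ge1$ and $1\le m\le n$, and set
$$\varepsilon_0=\frac\varepsilon{3\sqrt{T\log(1/\delta)}},\quad\omega_1=\omega(m/n),\quad\sigma=\frac{2G\omega_1}{m\varepsilon_0},\quad\eta=\sqrt{\frac U{LT(G^2+d\sigma^2)}}.$$

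**Algorithm 2: DP Rank-GD**

1. Set $x_0=0$.
2. For $t=0,\dots,T-1$:
   - Compute $\hat v_t=\mathrm{PrivSort}(\ell_S(x_t),\varepsilon_0)$ and $p^t\in\arg\max_{p\in\mathcal P^\downarrow}\langle p,\hat v_t\rangle$.
   - Let $\pi_t(k)$ be the record with the $k$-th largest loss at $x_t$, breaking ties by index.
   - Set $g_t=\sum_k\min\{p^t_k,p^t_m\}\,\nabla\ell_{\pi_t(k)}(x_t)$.
   - Set $x_{t+1}=x_t-\eta(g_t+\zeta_t)$, where $\zeta_t\sim\mathcal N(0,\sigma^2I_d)$.
3. Return $x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

**Theorem 2.** *Let $0<\delta\le1/3$ and $A=\sqrt{d\log(1/\delta)}/N$. Under Assumption 1, for every $\psi$ and $\rho$, DP Rank-GD is $(\varepsilon,\delta)$-DP. For an absolute constant $C$,*
$$\mathbb E\,\mathcal G_S(x_\tau)^2\le C\Big[LU\,\omega\Big(\frac{\sqrt{T\log(1/\delta)}\,\log^3N}N\Big)+G^2\omega_1^2+G\sqrt{LU}\Big(\frac1{\sqrt T}+\frac{nA\,\omega_1}m\Big)\Big].$$

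**Remark 1.** An iteration needs $n$ loss and gradient evaluations, near-linear time for sorting and PrivSort, and one linear maximization over $\mathcal P$. The last step is the same computation as evaluating (1) once without privacy.

**Remark 2.** For Cressie–Read balls and $A\le1$, take $T=\lceil N^{2/(q_*+1)}\rceil$ and $m=\lceil nA^{q_*/(q_*+1)}\rceil$. The error is then $\widetilde O(N^{-1/(2q_*+2)}+A^{1/(q_*+1)})$, in polynomial time.

## 6 Lower Bounds and Minimax Rates

**Theorem 3.** *Under Assumption 2, there is $c>0$ depending only on $\psi$ and $\rho$ such that, for all $d\ge1$ and $0\le\delta\le1/(100n)$,*
$$\mathfrak R_{\varepsilon,\delta}\ge c\min\Big\{G,\ \sqrt{LU\,\omega(1/N)}+G\,\omega(\sqrt d/N)\Big\}.$$
*If $\delta=0$, then $\sqrt d$ can be replaced by $d$.*

Combining the three theorems gives our main results.

**Corollary 1** (General divergences). *Under Assumption 2, for every $d$, the rate $\mathfrak R_{\varepsilon,0}$ equals*
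$$\min\Big\{G,\ \sqrt{LU\,\omega(1/N)}+G\,\omega(d/N)\Big\}$$
*up to a factor $O_{\psi,\rho}(\log^3N)$. For Cressie–Read balls with $d\le\sqrt N$, the same holds for $\mathfrak R_{\varepsilon,\delta}$ with any $\delta\le1/(100n)$.*

For KL the rate is itself logarithmic, so a sharper statement is needed.

**Corollary 2** (KL). *Fix $G,L,U,\rho$. If $0<\delta\le1/(100n)$ and $N\ge\sqrt d\log(1/\delta)$, then for the KL ball*
$$\mathfrak R_{\varepsilon,\delta}=\Theta\Big(\frac1{\sqrt{\log N}}+\frac1{\log(eN/\sqrt d)}\Big).$$
*DP Rank-GD attains this rate with $T=\lceil\log^2N\rceil$.*

**Remark 3.** The KL formulation in [5, 6] is $\min_{\lambda\ge\lambda_0}\{\lambda\log(\frac1n\sum_ie^{\ell_i(x)/\lambda})+\lambda\rho\}$. By Lagrange duality, up to an additive constant it equals
$$\max_{p\in\mathcal P}\{\langle p,\ell_S(x)\rangle-\lambda_0D_\psi(p)\}.\tag{5}$$
This is within $\lambda_0\rho$ of (1). By Lemma 1(d), Corollary 2 also holds for (5) whenever $\lambda_0\le c'/\log N$, for a small constant $c'>0$.

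For the pure penalty, polynomial rates are possible [5], but they take effect only at exponentially large sample sizes.

**Proposition 1.** *Let $F_S(x)=\lambda_0\log(\frac1n\sum_ie^{\ell_i(x)/\lambda_0})$ and $\delta\le1/(100n)$. There are an absolute constant $c>0$ and a loss satisfying Assumption 1 such that every $(\varepsilon,\delta)$-DP algorithm has, on some dataset,*
$$\mathbb E\|\nabla F_S(\mathcal A(S))\|\ge c\min\{G,\sqrt{L\lambda_0}\}\,\min\Big\{1,\frac{e^{U/\lambda_0}\sqrt d}N\Big\}.$$

## 7 Conclusion

The private stationarity rate of a divergence ball is governed by its profile $\omega$. It has a dimension-free term $\sqrt{\omega(1/N)}$, caused by the shared divergence budget, and a separate term that carries the dimension.

Two questions remain open for Cressie–Read balls. One is whether the optimal rate can be reached in time polynomial in $d$. The other is the exact $(\varepsilon,\delta)$-DP rate when $d>\sqrt N$. We have also treated $\rho$ as a constant in the lower bounds.

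# Supplementary Material

## A Algorithms

PrivSort applies the binary tree mechanism [21, 22] to the loss values. Let $B=2^b\in[N,2N)$.

**Algorithm 3: PrivSort$(v,\varepsilon_0)$, for $v\in[0,U]^n$**

1. Assign $v_i$ to the bin $u_i=\min\{\lfloor Bv_i/U\rfloor,B-1\}$.
2. For each proper dyadic subinterval of $\{0,\dots,B-1\}$, count the $u_i$ that lie in it, and add independent Laplace noise of scale $2b/\varepsilon_0$.
3. For $1\le j<B$, partition $\{j,\dots,B-1\}$ into at most $b$ such intervals. Let $\hat c_j$ be the sum of their noisy counts.
4. Return $\hat v_i=(U/B)\,\#\{j:\hat c_j\ge i\}$ for $i=1,\dots,n$.

The output is always a nonincreasing vector in $[0,U]^n$.

## B Lemmas

We drop the subscript $S$ when the dataset is fixed.

**Lemma 1** (Stationarity). *Let $F$ have the form (5) with $\lambda_0\ge0$, which includes (1). For every $x$,*
$$F(x)-F(\hat x)\ge\tfrac32L\|x-\hat x\|^2.\tag{6}$$
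*Moreover:*

*(a) $\mathcal G(x)\le G$, and some worst-case vector $p$ at $\hat x$ satisfies $\|\sum_ip_i\nabla\ell_i(x)\|\le\frac32\mathcal G(x)$.*

*(b) $\mathcal G(x)\le2\,\mathrm{dist}(0,\partial F(x))$.*

*(c) If $a,\gamma\ge0$ and $F(y)\ge F(x)-a\|y-x\|-\gamma$ for all $y$, then $\mathcal G(x)\le2a+2\sqrt{L\gamma}$.*

*(d) If two such objectives differ by at most $\gamma$ everywhere, their stationarity measures differ by at most $\sqrt{8L\gamma}$.*

*Proof.* The function $\langle p,\ell_S(y)\rangle-\lambda_0D_\psi(p)+L\|y-x\|^2$ is $L$-strongly convex in $y$. So is its maximum over $p$, namely $h(y)=F(y)+L\|y-x\|^2$. Put $s=\|x-\hat x\|$. Then $h(x)\ge h(\hat x)+\frac L2s^2$, which is (6).

(a) The same function is concave and upper semicontinuous in $p$ on the compact convex set $\mathcal P$. By the minimax theorem it has a saddle point $(\hat x,p)$. Thus $p$ is worst-case at $\hat x$, and $\sum_ip_i\nabla\ell_i(\hat x)=2L(x-\hat x)$. This vector has norm $\mathcal G(x)$, which is therefore at most $G$. Moving the gradients from $\hat x$ to $x$ changes it by at most $Ls=\mathcal G(x)/2$.

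(b) If $v\in\partial F(x)=\partial h(x)$, strong monotonicity and $0\in\partial h(\hat x)$ give $\|v\|\ge Ls$.

(c) By (6), $Ls^2\le as+\gamma$. Hence $s\le a/L+\sqrt{\gamma/L}$.

(d) Add the strong convexity inequalities at the two minimizers $\hat x$ and $\hat x'$. This gives $L\|\hat x-\hat x'\|^2\le2\gamma$. ∎

**Lemma 2** (Profile). *The function $\omega$ is nondecreasing, with $\min\{t,1\}\le\omega(t)\le1$ and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. For nonempty $I\subseteq[n]$, we have $\max_{p\in\mathcal P}p(I)=\omega(|I|/n)$. For $p\in\mathcal P^\downarrow$ and integers $m\ge1$,*
$$\sum_kw_k(p)\min\{k,m\}\le\omega(m/n),\qquad\sum_{k\ge m}w_k(p)\le\frac{\omega(m/n)}m.\tag{7}$$
*For $t\le1$, KL has $\omega(t)\asymp1/\log(e/t)$ and Cressie–Read has $\omega(t)\asymp t^{1/q_*}$.*

*Proof.* The constraint in (2) is jointly convex in $(t,w)$, and $w=t$ is feasible. So $\omega$ is concave on $(0,1)$, with $t\le\omega(t)\le1$. Since $\omega(t)\to1$ as $t\to1$, it is nondecreasing and concave on $(0,\infty)$. Nonnegativity and concavity give $\omega(ct)\le c\,\omega(t)$.

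By Jensen's inequality, averaging $p$ within $I$ and within its complement does not increase $D_\psi$. This proves the formula for $\max p(I)$. The first sum in (7) equals $\sum_{i\le\min\{m,n\}}p_i$. The second is empty if $m>n$, and otherwise equals $p_m\le\frac1m\sum_{i\le m}p_i$.

Let $D$ be the left side of the constraint in (2), with $w\ge t$. For KL,
$$w\log(1/t)-\log2\le D\le w\log(1/t).$$
For Cressie–Read,
$$w^qt^{1-q}-1\le q(q-1)D\le w^qt^{1-q}.$$
Solving for $w$ gives the stated orders. ∎

**Lemma 3** (PrivSort). *PrivSort is $\varepsilon_0$-DP with respect to changing one entry of $v$. With probability at least $1-N^{-2}$,*
$$\max_{p\in\mathcal P^\downarrow}|\langle p,\hat v-v^\downarrow\rangle|\le U\omega_0.\tag{8}$$

*Proof.* Each bin lies in $b$ of the intervals, so the counts have $\ell_1$-sensitivity at most $2b$. This proves privacy.

There are fewer than $4N$ intervals. With probability at least $1-N^{-2}$, every noise variable has magnitude at most $(2b/\varepsilon_0)\log(4N^3)$. Put $c_j=\#\{i:u_i\ge j\}$ and $E=\lceil2b^2\log(4N^3)/\varepsilon_0\rceil$. On this event, $|\lfloor\hat c_j\rfloor-c_j|\le E$ for all $j$. By construction,
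$$Q_k(\hat v)=\frac UB\sum_{j=1}^{B-1}\min\{k,\lfloor\hat c_j\rfloor_+\},\qquad Q_k\Big(\frac UBu\Big)=\frac UB\sum_{j=1}^{B-1}\min\{k,c_j\}.$$
These differ by at most $UE$. Replacing $Uu/B$ by $v$ changes $Q_k$ by at most $nU/B\le U/\varepsilon$. Since $Q_k(\hat v)$ and $Q_k(v)$ both lie in $[0,kU]$, we obtain
$$|Q_k(\hat v)-Q_k(v)|\le U\min\{k,m_0\}.$$
Multiply by $w_k(p)$, sum over $k$, and apply (7). ∎

**Lemma 4** (Local surrogate). *Let $\|y-x\|\le r$ and $\omega_1=\omega(m/n)$. For fixed $x$ and $\hat v$, the value $\widetilde F(y)$ in (4) has sensitivity at most $2Gr\omega_1/m$. If (8) holds for $v=\ell_S(x)$, then*
$$|\widetilde F(y)-F(y)|\le U\omega_0+Gr\omega_1.$$

*Proof.* Let $S,S'$ differ in record $i$, and let $z(y)$ be the vector of their $n-1$ common losses. With the conventions $Q_0=0$ and $z^\downarrow_n=-\infty$,
$$Q_k(\ell_S(y))=Q_{k-1}(z(y))+\max\{\ell_i(y),z(y)^\downarrow_k\}.$$
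The first term is the same for both datasets. The second is $G$-Lipschitz in $y$, because order statistics of $G$-Lipschitz functions are $G$-Lipschitz. Hence each bracket in (4) changes by at most $2Gr$ when $S$ is replaced by $S'$. The second inequality in (7) now gives the sensitivity bound.

By (3), $F(y)$ is obtained from (4) by replacing $\hat v$ with $\ell_S(x)^\downarrow$ and restoring the terms $k<m$. For every $p$, the first change is at most $U\omega_0$. The second is at most $\sum_{k<m}w_k(p)\,kGr\le Gr\omega_1$. ∎

The last lemma collects the packing [23] and fingerprinting [24–26] arguments in the form we need. Consider datasets made of rows $z_1,\dots,z_m\in\{\pm1\}^d$ and $n-m$ null records $\perp$. Given $\hat z\in\{\pm1\}^d$, let $W$ be the fraction of the $d$ columns in which all $m$ rows agree and $\hat z$ has the opposite sign.

**Lemma 5.** *Let $\delta\le1/(100n)$ and $1\le m\le n$. Suppose that (i) $m=1$, or (ii) $\delta=0$ and $m\le d/(16\varepsilon)$, or (iii) $m\le\sqrt d/(20\varepsilon)$. Then there is a distribution on the rows under which every $(\varepsilon,\delta)$-DP output $\hat z$ has $\mathbb EW\ge1/100$.*

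*Proof.* (i) Take $z_1$ uniform. Flipping its $j$-th entry gives a neighboring dataset, so $\mathbb P(\hat z_j=z_{1j})\le e\,\mathbb P(\hat z_j\ne z_{1j})+\delta$. Hence $\mathbb EW\ge(1-\delta)/(1+e)\ge1/4$.

(ii) Take all rows equal to one uniform vector. If the algorithm is instead run on the all-null dataset, Hoeffding's inequality gives $\mathbb P(W\le1/4)\le e^{-d/8}$. By group privacy, on the true dataset this probability is at most $e^{m\varepsilon-d/8}\le e^{-1/16}$. So $\mathbb EW\ge(1-e^{-1/16})/4>1/100$.

(iii) Draw $\mu_1,\dots,\mu_d$ independently. Each equals $1$ with probability $1/4$, equals $-1$ with probability $1/4$, and otherwise equals $\sin\vartheta$ with $\vartheta$ uniform on $[-\pi/2,\pi/2]$. Given $\mu$, draw independent signs $z_{ij}$ with means $\mu_j$. Put $s_{ij}=(z_{ij}-\mu_j)/\sqrt{1-\mu_j^2}$, with $s_{ij}=0$ if $|\mu_j|=1$.

The function $f_j(u)=\mathbb E[\hat z_j\mid\mu_j=u]$ is a polynomial. Differentiating the product law of column $j$ gives, for $|u|<1$,
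$$\mathbb E\Big[\hat z_j\sum_is_{ij}\,\Big|\,\mu_j=u\Big]=\sqrt{1-u^2}\,f_j'(u).$$
Integrating over $\mu_j$ yields $\mathbb E[\hat z_j\sum_is_{ij}]=(f_j(1)-f_j(-1))/(2\pi)$. The two atoms show that column $j$ is counted in $W$ with probability at least $(2-f_j(1)+f_j(-1))/8$. Therefore
$$\sum_i\mathbb E\langle\hat z,s_i\rangle\ge\frac{d\,(2-8\,\mathbb EW)}{2\pi}.\tag{9}$$

Let $\hat z'$ be the output when row $i$ is replaced by $\perp$. Given $\mu$, the entries of $s_i$ are independent and centered, have variance at most $1$, and are independent of $\hat z'$. Hence
$$\mathbb E\langle\hat z',s_i\rangle=0,\qquad\mathbb E|\langle\hat z',s_i\rangle|\le\sqrt d,\qquad\mathbb E\|s_i\|_1\le d.$$
Condition on $\mu$ and all the rows. Apply DP to the positive and negative parts of $\langle\cdot,s_i\rangle$, which are bounded by $\|s_i\|_1$. Averaging gives
$$\mathbb E\langle\hat z,s_i\rangle\le\mathbb E\langle\hat z',s_i\rangle+(e^\varepsilon-1)\,\mathbb E|\langle\hat z',s_i\rangle|+2\delta\,\mathbb E\|s_i\|_1\le2\varepsilon\sqrt d+2\delta d.$$
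The sum over $i$ is at most $d/10+d/50$. With (9), this forces $\mathbb EW\ge1/8$. ∎

## C Omitted Proofs

### C.1 Proof of Theorem 1

Note that $\omega_0,\omega_1\ge\omega(1/N)\ge1/N$. In particular, $J\le\log_2(1/\omega(1/N))\le b$.

**Privacy Proof.** Condition on the earlier outputs. In each round, PrivSort is $\varepsilon_0$-DP by Lemma 3. Given its output, the selection is $\varepsilon_0$-DP by Lemma 4. There are at most $b$ rounds, so the total is at most $2b\varepsilon_0=\varepsilon$.

**Utility Proof.** We have $m_0/n=O(\log^4N/N)$ and $m/n=O(d\log^2N/N)$. By Lemma 2, it suffices to prove
$$\mathbb E\,\mathcal G=O\big(\sqrt{LU\omega_0}+\max\{J,0\}\,a\big).$$
If $J<1$, then $\omega_0>1/8$ and $\mathcal G\le G\le\sqrt{8LU\omega_0}$. If $Ja>G$, then $\mathcal G\le Ja$. Assume from now on that neither holds.

With probability at least $1-2J/N^2$, every call to PrivSort satisfies (8), and every selection meets its accuracy guarantee with $\beta=N^{-2}$. Work on this event, and define
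$$\Phi_j(y)=F(y)+a\sum_{i<j}\|y-x_i\|.$$
We prove by induction that
$$\Phi_j(x_j)\le\inf_{\mathbb R^d}\Phi_j+U2^{-j}\qquad(0\le j\le J).\tag{10}$$
For $j=0$ this follows from $0\le F\le U$.

Suppose (10) holds for some $j<J$. If $\|y-x_j\|>r_j$, then, since $ar_j=U2^{-j}$,
$$\Phi_{j+1}(y)>\inf\Phi_j+ar_j\ge\Phi_j(x_j)=\Phi_{j+1}(x_j).$$
So $\Phi_{j+1}$ attains its global minimum in $B(x_j,r_j)$. Three errors separate $x_{j+1}$ from that minimum.

- The function $\Phi_{j+1}$ has Lipschitz constant at most $G+Ja\le2G$. Restricting to the net costs at most $2Gr_j/N\le2Gr_j\omega_1$.
- By Lemma 4, the score is within $U\omega_0+Gr_j\omega_1$ of $\Phi_{j+1}$ on the net. This error is paid twice.
- The exponential mechanism costs at most $\frac{4Gr_j\omega_1}{m\varepsilon_0}(d+2)\log(3N)\le4Gr_j\omega_1$.

Adding them, and using $4\omega_0\le2^{-J}$ and $a=32G\omega_1$, we obtain
$$\Phi_{j+1}(x_{j+1})-\inf\Phi_{j+1}\le2U\omega_0+8Gr_j\omega_1\le U2^{-J-1}+U2^{-j-2}\le U2^{-j-1}.$$
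This proves (10).

Now take $j=J$. The triangle inequality and $2^{-J}\le8\omega_0$ give
$$F(y)\ge F(x_J)-Ja\|y-x_J\|-8U\omega_0\qquad\text{for all }y\in\mathbb R^d.$$
By Lemma 1(c), $\mathcal G(x_J)\le2Ja+2\sqrt{8LU\omega_0}$. The failure event adds at most $2JG/N^2\le Ja$ to the expectation. ∎

### C.2 Proof of Theorem 2

**Privacy Proof.** Condition on $x_t$ and $\hat v_t$, which fixes $p^t$. Then
$$g_t=\sum_{k\ge m}w_k(p^t)\sum_{i\le k}\nabla\ell_{\pi_t(i)}(x_t).$$
In each of two neighboring datasets, the top $k$ records consist of the top $k-1$ common records and one further record. Each inner sum therefore changes by at most $2G$. By (7), $g_t$ has sensitivity at most $2G\omega_1/m=\sigma\varepsilon_0$. Concentrated composition over the $2T$ releases gives the privacy parameter $\varepsilon^2/(9\log(1/\delta))+2\varepsilon/3\le\varepsilon$.

**Utility Proof.** We adapt the envelope argument of [16] to inexact weights. Put
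$$e_t=\max_{p\in\mathcal P^\downarrow}|\langle p,\hat v_t-\ell_S(x_t)^\downarrow\rangle|,\qquad\bar g_t=\sum_kp^t_k\nabla\ell_{\pi_t(k)}(x_t),\qquad s_t=\|x_t-\hat x_t\|.$$
Lemma 3 gives $\mathbb Ee_t\le U\omega_0+U/N^2\le2U\omega_0$. We also have $\|g_t\|\le G$ and $\|g_t-\bar g_t\|\le G\omega_1$.

By the choice of $p^t$, $\langle p^t,\ell_S(x_t)^\downarrow\rangle\ge F(x_t)-2e_t$. Permutation invariance of $\mathcal P$ and smoothness of the losses then give
$$F(\hat x_t)\ge\sum_kp^t_k\ell_{\pi_t(k)}(\hat x_t)\ge F(x_t)-2e_t+\langle\bar g_t,\hat x_t-x_t\rangle-\frac L2s_t^2.$$
Combining this with (6),
$$\langle g_t,x_t-\hat x_t\rangle\ge Ls_t^2-G\omega_1s_t-2e_t\ge\frac L2s_t^2-\frac{G^2\omega_1^2}{2L}-2e_t.$$

Let $M(x)=\min_y\{F(y)+L\|y-x\|^2\}\in[0,U]$ and $V=G^2+d\sigma^2$. Expand the inequality $M(x_{t+1})\le F(\hat x_t)+L\|x_{t+1}-\hat x_t\|^2$ and take expectations:
$$\mathbb EM(x_{t+1})\le\mathbb EM(x_t)-\eta\,\mathbb E\big[L^2s_t^2-G^2\omega_1^2-4Le_t\big]+L\eta^2V.$$
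Sum over $t$, and use $\mathcal G(x_t)=2Ls_t$ and the choice of $\eta$. This yields
$$\tfrac14\,\mathbb E\,\mathcal G(x_\tau)^2\le2\sqrt{LUV/T}+G^2\omega_1^2+8LU\omega_0.$$
Finally, $\sqrt{V/T}\le G/\sqrt T+6G\omega_1nA/m$ and $m_0/n=O(\sqrt{T\log(1/\delta)}\log^3N/N)$. ∎

### C.3 Proof of Theorem 3

We prove the two terms separately. Their maximum is at least half their sum.

**The dimension term.** Let $0<\gamma\le G^2/(4L)$ and $\nu=\sqrt{Ld/\gamma}$. For $z\in\{\pm1\}^d$, define
$$\ell(x;z)=U-\gamma+\frac\gamma d\sum_{j=1}^d\cos\Big(\nu x_j-\frac{\pi z_j}4\Big),\qquad\ell(x;\perp)=0.\tag{11}$$
Assumption 1 holds, and the non-null losses lie in $[U-2\gamma,U]\subseteq[U/2,U]$. Consider the datasets of Lemma 5. Suppose that every worst-case vector, at every point, puts mass at least $h$ on the $m$ non-null records.

Decode an output $x$ by letting $\hat z_j$ be a sign that minimizes $|\sin(\nu x_j-\pi\hat z_j/4)|$. The two possible squared sines sum to $1$, so the other sign has squared sine at least $1/2$. In a column counted by $W$, all $m$ rows carry that other sign. For any worst-case vector $p$, the corresponding coordinate of $\sum_ip_i\nabla\ell_i(x)$ thus has magnitude at least $h\sqrt{L\gamma/(2d)}$. Lemma 1(a) gives
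$$\mathcal G_S(x)\ge\tfrac23\,h\sqrt{L\gamma W/2}\ge\tfrac13\,h\sqrt{L\gamma}\;W.$$

Put $X=\sqrt d/(20\varepsilon)$, or $X=d/(16\varepsilon)$ for the claim with $\delta=0$. Choose $m=\min\{n,\max\{1,\lfloor X\rfloor\}\}$. Then $m\ge\min\{n,X/2\}$, and Lemma 5 applies. Hence every private algorithm has, on some dataset,
$$\mathbb E\,\mathcal G_S(\mathcal A(S))\ge h\sqrt{L\gamma}/300.\tag{12}$$

For the objective (1), take $\gamma=G^2/(4L)$. By Lemma 2, $F_S\ge\frac U2\omega(m/n)$ everywhere. Losses are at most $U$, so we may take $h=\omega(m/n)/2$. By Lemma 2 again, (12) is at least an absolute constant times $G\omega(\sqrt d/N)$, or $G\omega(d/N)$ when $\delta=0$.

**The square-root term.** We construct two nearby datasets that have no approximate stationary point in common.

*Constants.* Since $\psi$ is continuous on $(0,\infty)$, we can fix $\kappa\in(0,1/12]$ with $\psi(1\pm6\kappa)\le\rho$. Put
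$$\rho_1=\frac{\psi(1+2\kappa)}3\in(0,\rho/3],\qquad\theta=\frac{\rho_1}{4K\rho}\le\frac1{12}.$$
Fix $\omega_*\in(0,\kappa/2]$ with $\psi(1-\omega_*)\le\rho_1/2$ and $\omega_*\psi(2)<\rho/2$. These constants depend only on $\psi$ and $\rho$.

Let $m=\lfloor1/\varepsilon\rfloor$, $t=m/n\in[1/(2N),1/N]$ and $\bar\omega=\omega(t)$. Then $\bar\omega\ge\omega(1/N)/2$. If $\bar\omega>\omega_*$, the dimension term already gives $\mathfrak R_{\varepsilon,\delta}=\Omega(G)$, and we are done. So assume $t\le\bar\omega\le\omega_*$.

*The datasets.* Put $\gamma=\min\{G^2/L,\theta U\bar\omega/5\}$ and $y=\sqrt{L/\gamma}\,x_1$, where $x_1$ is the first coordinate of $x$. Use three types of record, with losses
$$\ell^{(1)}(x)=\gamma(4+\cos y),\qquad\ell^{(2)}(x)=\gamma(1+\sin y),\qquad\ell^{(3)}(x)=U.$$
They satisfy Assumption 1, and $0\le\ell^{(2)}<\ell^{(1)}\le5\gamma$ everywhere.

In $S$, a set $I$ of $\lfloor n/2\rfloor$ records has type 1 and the rest have type 2. Put $\alpha=|I|/n\in[1/3,1/2]$. Obtain $S'$ by changing a set $H$ of $m$ type-2 records to type 3. This is possible because $t\le1/4$.

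*Step 1: on $S$, every worst-case vector has $p(I)\ge\alpha+2\kappa$.* Such a vector maximizes $p(I)$, since $\ell^{(1)}>\ell^{(2)}$. Spread mass $\alpha+2\kappa$ evenly on $I$, and the rest evenly off $I$. All ratios $np_i$ then lie in $[1-6\kappa,1+6\kappa]$, so this vector belongs to $\mathcal P$.

*Step 2: on $S'$, every worst-case vector has $p'(I)\le\alpha+\kappa$.* We have $U\bar\omega\le F_{S'}\le Up'(H)+5\gamma$. Together with Lemma 2, this gives
$$(1-\theta)\bar\omega\le p'(H)\le\bar\omega.$$
We show that this uses almost the whole divergence budget.

Let $u=\bar\omega/t\ge1$. Since $0<\bar\omega<1$, continuity makes the constraint in (2) tight at $w=\bar\omega$. Its second summand is at most $\psi(1-\omega_*)\le\rho_1/2$. Therefore
$$t\,\psi(u)\ge\rho-\rho_1/2.$$
As $t\psi(2)<\rho/2$, this forces $u\ge2$. Convexity and Assumption 2 give
$$\psi(u)-\psi((1-\theta)u)\le\theta\big(\psi(2u)-\psi(u)\big)\le\theta K\psi(u).$$
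Now $(1-\theta)u\ge1$, and $\psi$ is nondecreasing on $[1,\infty)$. By Jensen's inequality, the contribution of $H$ to $D_\psi(p')$ is at least
$$t\,\psi((1-\theta)u)\ge(1-\theta K)(\rho-\rho_1/2)\ge\rho-\tfrac34\rho_1.$$
If $p'(I)>\alpha+\kappa$, then $I$ would contribute at least $\alpha\,\psi(1+2\kappa)\ge\rho_1$. The total would exceed $\rho$, a contradiction.

*Step 3: no point is nearly stationary for both datasets.* Fix $x$, and take $p,p'$ from Lemma 1(a) for $S,S'$. Let $a_1,a_2$ be the masses that $p$ gives to types 1 and 2, and define $a_1',a_2'$ likewise. Put
$$g=-a_1\sin y+a_2\cos y,\qquad g'=-a_1'\sin y+a_2'\cos y.$$
The two weighted gradients at $x$ have norms $\sqrt{L\gamma}\,|g|$ and $\sqrt{L\gamma}\,|g'|$. By Steps 1 and 2,
$$D:=a_1a_2'-a_1'a_2=a_1-a_1'-a_1p'(H)\ge\kappa-\bar\omega\ge\kappa/2.$$
We also have $a_2g'-a_2'g=D\sin y$ and $a_1g'-a_1'g=D\cos y$. Since $a_1+a_2=1$ and $a_1'+a_2'\le1$,
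$$D\le D(|\sin y|+|\cos y|)\le|g|+|g'|.$$
Lemma 1(a) therefore gives
$$\mathcal G_S(x)+\mathcal G_{S'}(x)\ge\Gamma:=\tfrac\kappa3\sqrt{L\gamma}\qquad\text{for every }x\in\mathbb R^d.$$

*Step 4: privacy.* Let $E=\{x:\mathcal G_S(x)<\Gamma/2\}$. If $\mathbb P(\mathcal A(S)\in E)\le1/2$, the expected error on $S$ is at least $\Gamma/4$. Otherwise, group privacy with $m\varepsilon\le1$ and $m\delta\le1/100$ gives
$$\mathbb P(\mathcal A(S')\in E)\ge\frac1{2e}-\frac1{100}>\frac16.$$
The expected error on $S'$ is then at least $\Gamma/12$. Finally, $\Gamma$ is at least a constant, depending only on $\psi$ and $\rho$, times $\min\{G,\sqrt{LU\omega(1/N)}\}$. ∎

### C.4 Proofs of the Corollaries and Proposition 1

**Corollary 1.** By Lemma 2, the bound in Theorem 1 is at most $O(\log^3N)$ times $\sqrt{LU\omega(1/N)}+G\omega(d/N)$. Also $\mathcal G\le G$. Theorem 3 gives the matching lower bound.

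For Cressie–Read balls with $d\le\sqrt N$, we have $\omega(d/N)=O(\sqrt{\omega(1/N)})$ and $G\le\sqrt{LU}$. So the square-root term dominates, and Theorem 3 supplies that term for $\delta>0$ as well. ∎

**Corollary 2.** The lower bound follows from Theorem 3 and Lemma 2.

For the upper bound, the hypotheses give $\log(1/\delta)\le N$ and $n^{-2}\le A^2\le\sqrt d/N\le1$. Take $T=\lceil\log^2N\rceil$ and $m=\lceil n\sqrt A\rceil$. Then $\sqrt A\le m/n\le\min\{1,2\sqrt A\}$, and hence
$$\frac{nA}m\le\sqrt A\le\omega_1\le2\,\omega\big((\sqrt d/N)^{1/4}\big)=O\Big(\frac1{\log(eN/\sqrt d)}\Big).$$
The first term in Theorem 2 is $O(\omega(\log^4N/\sqrt N))=O(1/\log N)$. Also $1/\sqrt T\le1/\log N$. Thus
$$\mathbb E\,\mathcal G(x_\tau)^2=O\Big(\frac1{\log N}+\frac1{\log^2(eN/\sqrt d)}\Big),$$
and Jensen's inequality completes the proof. ∎

**Proposition 1.** The objective is (5) for KL with $\rho=\log n$, so that $\mathcal P=\Delta_n$. Its worst-case vector is $p_i\propto e^{\ell_i(x)/\lambda_0}$. Use the losses (11) with $\gamma=\min\{G^2/(4L),\lambda_0\}$, and choose $m$ as in (12) with $X=\sqrt d/(20\varepsilon)$. At every point, the non-null records receive mass at least
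$$h=\frac{me^{U/\lambda_0-2}}{me^{U/\lambda_0-2}+n}\ge\frac12\min\Big\{1,\frac mn\,e^{U/\lambda_0-2}\Big\}.$$
Since $m/n\ge\min\{1,\sqrt d/(40N)\}$, the claim follows from (12) and Lemma 1(b). ∎
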